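# Exact Nash Equilibria for Loopy Graphical Games with Random Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, NashSweep, that computes exact Nash equilibria of bounded-degree graphical games whose payoffs are independent Gaussians. If the number of actions is a sufficiently large constant, it runs in polynomial time with high probability on random regular graphs, and more generally on all locally sparse graphs of minimum degree three. If the number of actions is a power of $\log n$ above the first, it runs in time $n^{1+o(1)}$ on every $n$-vertex graph of bounded degree, and needs only $O(\log^* n)$ rounds of communication.

The algorithm exploits the abundance of equilibria in random two-player games. Two adjacent players can almost always choose an equilibrium of their own game that makes the prescribed actions of all their neighbors optimal.

## 1 Introduction

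In a *graphical game* (Kearns et al. 2001), the players are the vertices of a graph, and a player's payoff depends on its own action and those of its neighbors. On trees of bounded degree, dynamic programming finds approximate equilibria efficiently. Two extensions to graphs with cycles soon followed. The first (Vickrey and Koller 2002) resembles the junction tree algorithm, and its cost is exponential in the treewidth. The second, NashProp (Ortiz and Kearns 2002), passes messages on the original graph and then searches for an assignment. The search has no polynomial time guarantee, yet in experiments with random payoffs it usually succeeded within a few rounds.

Worst-case theory has since pointed the other way. Computing an equilibrium is PPAD-hard at degree three (Daskalakis et al. 2009), even when a small constant error is allowed (Rubinstein 2018). The experiments thus leave a basic question. Are loopy games with random payoffs really easy, or were the instances too small for the difficulty to show?

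Existing average-case results do not settle this. Random two-player games have equilibria of small support, which enumeration finds (Bárány et al. 2007); see (Collevecchio et al. 2025) for win-lose payoffs. With $n$ players, even enumerating the pure profiles takes exponential time. Work on sparse random games has mostly concerned pure equilibria, which typically do not exist in large two-action games of bounded degree (Daskalakis et al. 2011). There is a quasi-polynomial approximation scheme for smooth polymatrix games on random graphs of growing degree (Yau 2021). A recent smoothed analysis covers independent random payoffs, but its bound is exponential in the total number of actions (Attias et al. 2026).

In this work we prove that such games are easy, provided the payoffs are Gaussian and the number $m$ of actions is large compared with the degree. Our main result, Theorem 8, holds the degree and $m$ constant. It computes an *exact* equilibrium[1] in polynomial time on a class of graphs that includes random regular graphs, whose treewidth is linear in the number $n$ of players. To our knowledge, this is the first polynomial-time guarantee for mixed equilibria of random-payoff games on bounded-degree graphs of large treewidth.

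If $m$ may grow slowly with $n$, bounded degree is the only assumption needed on the graph. For $m\ge(\log n)^{1+\eta}$, the time is $n\,m^{O(\log m)}$ (Theorem 5). Below that range, and down to $m=(\log\log n)^{1+\eta}$, it is $n^{(\log\log n)^{O(1)}}$ (Theorem 9).

NashSweep has two phases. In the first, each edge tests whether its endpoints can satisfy all their neighbors, in every local situation, by choosing among their own equilibria. In the second, a set of mutually nonadjacent edges make these choices in turn. The analysis of the first phase builds on the correspondence between equilibria and facets of random polytopes (Bárány et al. 2007). Random two-player games are known to have many equilibria in expectation (McLennan and Berg 2005), but we need equilibria meeting prescribed constraints with overwhelming probability. When $m$ is constant, some edges fail the test. We enclose them in small clusters and solve these by brute force, in the spirit of (Beck 1991). The main difficulty there is to keep a cluster's solution from upsetting the players around it.

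## 2 Preliminaries

Let $G$ be a graph on $n$ vertices with maximum degree at most $\Delta$. We fix $\Delta\ge3$, and implicit constants may depend on it. For a vertex set $S$, let $N(S)$ be the set of vertices outside $S$ with a neighbor in $S$, and let $N[S]=S\cup N(S)$. An edge or a matching is identified with its set of endpoints.

Each player has the actions $1,\dots,m$ and a payoff table, with one index for itself and one for each neighbor. The game is *Gaussian* if all entries of all tables are independent standard normal variables. Given mixed strategies $\sigma_z$ for the players, let $U_v(a)$ be the expected payoff to $v$ from action $a$. Player $v$ *best responds* if $\sigma_v$ is supported on maximizers of $U_v$. A *Nash equilibrium* is a profile in which everyone best responds, and one always exists (Nash 1951). A player using the pure action $a$ has *margin* $\gamma$ if $U_v(a)\ge U_v(b)+\gamma$ for all $b\ne a$.

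Throughout, $m$ is at least a sufficiently large constant $m_0(\Delta)$. We write $\lambda=\ln m$, and $\|\cdot\|$ for the Euclidean norm. The standard normal tail $Q$ satisfies $Q(t)\le\exp(-t^2/2)$ and $Q(t)=\Theta(\exp(-t^2/2)/t)$ for $t\ge1$.

To *freeze* a set of players at given strategies is to delete them and to average each remaining table over its frozen neighbors. Each averaged table is then divided by the product of $\|\sigma_z\|$ over those neighbors. Freezing preserves the best responses of the remaining players. If the frozen strategies depend only on the frozen players' tables, then conditionally on those tables the new game is again Gaussian.

Time is measured in arithmetic operations and comparisons on real numbers, and outputs may be algebraic over the input. We use four known facts.

1. *Suen's inequality* (Janson 1998). Let $I_\alpha$ be finitely many indicators that are functions of independent random variables. Let $\sim$ be a graph on the indices such that nonadjacent indicators use disjoint sets of variables. Put $\mu=\sum_\alpha\mathbf EI_\alpha$, $\Sigma=\sum_{\alpha\sim\beta}\mathbf EI_\alpha I_\beta$ and $\delta=\max_\alpha\sum_{\beta\sim\alpha}\mathbf EI_\beta$. Then
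$$\Pr\Big[\sum_\alpha I_\alpha=0\Big]\le\exp\Big(-\min\Big\{\frac{\mu^2}{8\Sigma},\frac{\mu}{6\delta},\frac\mu2\Big\}\Big).$$

2. *The $\epsilon$-net theorem* (Haussler and Welzl 1987). For any distribution on $\mathbb R^s$, a sample of size $O(\epsilon^{-1}(s\log(s/\epsilon)+\log(1/\zeta)))$ suffices to meet every halfspace of measure at least $\epsilon$, with probability $1-\zeta$.

3. *Real algebraic sampling* (Basu et al. 2006). Given a polynomial of bounded degree in $d$ variables that has a real zero, one such zero can be computed deterministically in time $2^{O(d)}$. The sign of a bounded-degree polynomial in the coordinates of a bounded number of such zeros can be found within the same bound.

4. In a graph of maximum degree $D$, each vertex lies in at most $(3D)^k$ connected sets of size $k$.

Fact 3 solves any $k$-player game of degree at most $\Delta$ in time $2^{O(km)}$. Write $\sigma_v(a)=\alpha_{va}^2$. The equilibria correspond to the real solutions of
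$$\sum_a\alpha_{va}^2=1,\qquad \nu_v-U_v(a)=\beta_{va}^2,\qquad \alpha_{va}\beta_{va}=0,$$
and summing squares turns this system into one equation of degree at most $4\Delta$.

## 3 NashSweep: Edge-Testing Phase

Let $s$ be the least even integer with $s\ge60\Delta\lambda$, and let $L=m^{\Delta+4}$. A strategy is *sparse* if its support has size at most $s$. It is a *grid strategy* if its probabilities are multiples of $1/L$. Every strategy is within $\ell_1$-distance $m/L$ of a grid strategy whose support is no larger.

An *environment* of an edge $e=uu'$ assigns pure actions to $N(e)$ and sparse strategies to the vertices at distance two from $e$. A *witness with margin $\gamma$* for this environment is a pair of sparse strategies for $u$ and $u'$ under which

1. both $u$ and $u'$ best respond; and
2. every player in $N(e)$ has margin $\gamma$.

The edge $e$ is *good* if all entries in the tables of $N(e)$ have absolute value at most $m$, and every environment made of grid strategies has a witness with margin $m^{-\Delta}$. Otherwise it is *bad*. This depends only on the tables of $N[e]$.

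For a good edge, *every* environment has a witness with margin $m^{-\Delta}/2$. Indeed, rounding the environment to the grid leaves the payoffs of $u$ and $u'$ unchanged, and moves each expected payoff in $N(e)$ by at most $\Delta m^2/L=\Delta m^{-\Delta-2}$.

Goodness can be tested, and witnesses found, in time $m^{O(\lambda)}$. There are $m^{O(\lambda)}$ grid environments and $m^{O(\lambda)}$ pairs of supports. The two-player games that arise are almost surely nondegenerate, so each equilibrium is recovered from its supports by solving linear equations.

Our goal in this section is to show that almost every edge is good. We first need a large supply of candidate strategies. Take the vectors in $\{1,2\}^s$ with exactly $s/2$ entries equal to 2. Greedily choose a maximal family with pairwise Hamming distances at least $s/4$, and scale its members to unit length. Call them *codewords*.

The coordinates of a codeword lie in $[0.6/\sqrt s,\,1.3/\sqrt s]$, and distinct codewords are at distance at least $\sqrt{1/10}>0.3$. A Hamming ball of radius $s/4$ has at most $2^{0.812s}$ points, so the number $H$ of codewords satisfies
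$$H\ge\frac{2^{0.188s}}{s+1}\ge\exp(s/10)\ge m^{6\Delta}.$$

Define three thresholds:
$$\tau=\sqrt{2\lambda},\qquad \tau_0=\sqrt{2\lambda-6\ln\lambda},\qquad \tau_1=\tau_0-\frac{16\ln\lambda}{\tau_0}.$$
Then $\exp(-\tau_0^2/2)=\lambda^3/m$ and $\exp(-\tau_1^2)\le\lambda^{38}/m^2$.

For a codeword $r$ and rows $a_1,\dots,a_m\in\mathbb R^s$, consider the program
$$\text{minimize }\ \max_i\langle a_i,x\rangle\quad\text{subject to}\quad\langle r,x\rangle=1.$$
A row is *tight* if it attains the maximum at the minimizer. The program is *regular* if:

- it has a unique minimizer $x$ and exactly $s$ tight rows;
- $0<x_j<2/\sqrt s$ for all $j$;
- every tight row satisfies $\langle a_i,r\rangle\ge\tau_1$.

**Lemma 1** *If the rows are independent standard Gaussian vectors, the program is regular with probability $1-o(1)$ as $m\to\infty$.*

**Proof:** Every halfspace $\{a:\langle a,x\rangle\ge\tau_0\|x\|\}$ with $x\ne0$ has measure $Q(\tau_0)=\Theta(\lambda^{5/2}/m)$. For this $\epsilon$ and $\zeta=1/m$, Fact 2 requires $o(m)$ samples. Apply it to each half of the rows. With probability $1-o(1)$, every such halfspace then contains at least two rows. Also $\max_i\langle a_i,r\rangle\le\tau$, except with probability at most $mQ(\tau)=o(1)$.

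Almost surely, any $s$ rows are linearly independent, $r$ is not in the span of any $s-1$ rows, and no affine hyperplane contains $s+1$ rows. Let $\mathcal E$ be the event that all the statements so far hold.

On $\mathcal E$, the objective is at least $\tau_0\|x\|$ everywhere and at most $\tau$ at $x=r$. This remains true if any one row is deleted. So each of these programs attains its minimum, with value at least $\tau_0$. Each minimizer has the form $r+\xi$, where $\xi\perp r$ and
$$\|\xi\|^2\le\theta^2:=\frac{\tau^2}{\tau_0^2}-1=\frac{6\ln\lambda}{\tau_0^2}.$$

Let $x=r+\xi$ minimize the full program, with value $\nu$. By optimality, some convex combination of tight rows is a multiple of $r$. Taking the inner product with $x$ shows that this multiple is $\nu r$. By general position, the combination gives positive weight to at least $s$ rows, while at most $s$ rows are tight. Any other minimizer must also have inner product $\nu$ with these $s$ independent rows, and so equals $x$. This gives the first condition.

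The event $\mathcal E$ and the law of the rows are invariant under rotations fixing $r$. Hence, given $\mathcal E$ and $\|\xi\|$, the vector $\xi$ is uniform on a sphere in $r^\perp$. The standard bound for spherical caps gives
$$\Pr\big[|\xi_j|>1/(2\sqrt s)\ \big|\ \mathcal E\big]\le2\exp\Big(-\frac{s-1}{8s\theta^2}\Big)=o(1/s).$$
A union bound over $j$ gives the second condition.

For the third, let $x^{(i)}=r+\xi^{(i)}$ be the minimizer of least norm when row $i$ is deleted. If row $i$ is tight in the full program, then $\langle a_i,x^{(i)}\rangle\ge\nu\ge\tau_0$. Otherwise $x^{(i)}$ would be a second minimizer of the full program.

Put $g=\langle a_i,r\rangle$ and $g'=\langle a_i,\xi^{(i)}\rangle$. If row $i$ is tight and $g<\tau_1$, it follows that $g+2g'\ge2\tau_0-\tau_1$. Condition only on the other rows, and suppose that $\xi^{(i)}$ exists and has norm at most $\theta$. Then $g+2g'$ is a centered normal variable with variance at most $1+4\theta^2$. By Chernoff's bound with parameter $\tau_0$, it reaches $2\tau_0-\tau_1$ with probability at most
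$$\exp\Big(\frac{\tau_0^2}{2}(1+4\theta^2)-\tau_0(2\tau_0-\tau_1)\Big)=\exp\Big(-\frac{\tau_0^2}2-4\ln\lambda\Big)=\frac1{\lambda m}.$$
The sum over $i$ is $o(1)$. $\square$

A regular program gives a strategy with $s$ best responses. We get an equilibrium when two programs, one for each player, point to each other's supports.

**Lemma 2** *In a Gaussian game, fix an edge and an environment. The probability that there is no witness with margin $m^{-\Delta}$ is at most $\exp(-m/\lambda^{4\Delta+39})$.*

**Proof:** Let $e=uu'$ and $h=|N(e)|\le2\Delta$. The actions of $N(e)$ determine $m\times m$ payoff matrices $A$ for $u$ and $B$ for $u'$. In each, the rows are the owner's actions. These are independent Gaussian matrices.

Given a set $T$ of $s$ columns of a matrix and a codeword $r$, form the program above from those columns, in increasing order. If it is regular, say that $(T,r)$ *selects* its set of tight rows. The probability $q\ge1/2$ of regularity is the same for all $(T,r)$, since the codewords are permutations of one another.

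A *candidate* is a tuple $\alpha=(S,r,T,r')$ of two $s$-sets and two codewords. Let $E_\alpha$ be the event that $(T,r')$ selects $S$ in $A$ and $(S,r)$ selects $T$ in $B$. On $E_\alpha$, rescale the two minimizers to probability vectors. They form an equilibrium between $u$ and $u'$, with supports $S$ and $T$.

Under these strategies and the environment, put
$$Z_{wa}=\frac{U_w(a)}{\prod_{z\in N(w)}\|\sigma_z\|}\qquad(w\in N(e),\ 1\le a\le m).$$
Given $A$ and $B$, these are independent standard normal variables. Say that $w$ is *won* if $Z_{wa}\ge\tau+1$ for its assigned action and $Z_{wa}\le\tau$ for its other actions. A won player has margin $m^{-\Delta/2}$, because $\|\sigma_z\|\ge m^{-1/2}$. The probability of being won is
$$\pi=Q(\tau+1)(1-Q(\tau))^{m-1}\ge\lambda^{-1}\exp(-(\tau+1)^2/2)\ge m^{-2}.$$

Let $I_\alpha$ indicate that $E_\alpha$ holds and all of $N(e)$ is won. It suffices that some $I_\alpha$ equal 1. By symmetry among rows, $\mathbf EI_\alpha=q^2\pi^h/\binom ms^2$, so
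$$\mu=H^2q^2\pi^h\ge m.$$

A pair of candidates has *type* $(i,j)$ if their sets $S$ share $i$ elements and their sets $T$ share $j$ elements. Declare distinct candidates adjacent unless their type is $(0,0)$. The indicator $I_\alpha$ reads only columns $T$ of $A$ and columns $S$ of $B$. In the tables of $N(e)$, it reads only entries in which the index of $u$, if present, lies in $S$ and the index of $u'$, if present, lies in $T$. Each of these tables has at least one of the two indices. So nonadjacent candidates read disjoint entries, and Fact 1 applies with $\delta\le2s^2\mu/m$.

It remains to bound $\Sigma$. Choose uniformly an ordered pair of $s$-sets of columns sharing $j$ elements, and two independent uniform codewords. Let $\kappa(j,i)$ be the probability that, in a Gaussian matrix, both programs are regular and the selected sets share exactly $i$ rows.

Let $P_i$ be the number of ordered pairs of $s$-sets sharing $i$ elements. For fixed column sets and codewords, these $P_i$ pairs are equally likely to be selected, by symmetry among rows. Therefore the sum over ordered pairs of candidates of type $(i,j)$ factors:
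$$\sum\Pr[E_\alpha\cap E_\beta]=\frac{P_jH^2\kappa(j,i)}{P_i}\cdot\frac{P_iH^2\kappa(i,j)}{P_j}=H^4\kappa(j,i)\kappa(i,j).\tag{1}$$

To bound $\kappa$, regard the two codewords, placed on their column sets, as unit vectors $r,\tilde r\in\mathbb R^m$. Let $\rho\ge0$ be their inner product. A row $a$ selected by both has $\langle a,r+\tilde r\rangle\ge2\tau_1$. Rows are independent, so the probability that at least $i$ rows satisfy this inequality is at most
$$\Big(m\exp\big(-\tau_1^2/(1+\rho)\big)\Big)^i.\tag{2}$$

If $\rho\le0.99$, then (2) is at most $m^{-i/300}$. If $\rho>0.99$, then $\|r-\tilde r\|<0.15$. Given $r$ and the second column set, at most one codeword is this close to $r$. Hence
$$\kappa(j,i)\le1/H+m^{-i/300}.\tag{3}$$

Set $J=1800\Delta$. If $j\le J$, then $\rho\le2J/s$, so $\rho\tau_1^2=O(1)$. In this case (2) gives
$$\kappa(j,i)=O(\lambda^{38}/m)\qquad(j\le J,\ i\ge1).\tag{4}$$

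First consider a type with $\max(i,j)>J$. By (3), one factor $\kappa$ in (1) is at most $2m^{-6\Delta}$. Given $A$ and $B$, the probability that both candidates win all of $N(e)$ is at most $\pi^h$. So this type contributes at most $2m^{-6\Delta}q^{-4}\pi^{-h}\le32m^{-2\Delta}$ to $\Sigma/\mu^2$. There are at most $(s+1)^2$ such types, and together they contribute at most $1/m$.

The remaining $O(1)$ types have $i,j\le J$, not both zero. By (4), one factor $\kappa$ in (1) is $O(\lambda^{38}/m)$. Minimizers of regular programs have norm at least 1 and coordinates in $(0,2/\sqrt s)$. So the cosine between the two strategies of $u$ is at most $4J/s$, and likewise for $u'$.

Given $A$ and $B$, the correlation between the two values of $Z_{wa}$ is one of these cosines or their product. Thus $w$ is won by both candidates with probability at most
$$\exp\Big(-\frac{(\tau+1)^2}{1+4J/s}\Big)=O(\lambda^2\pi^2).$$
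These events are conditionally independent for different $w$.

Altogether $\Sigma/\mu^2=O(\lambda^{4\Delta+38}/m)$, and Fact 1 gives the result. $\square$

For the rest of the paper, put
$$K=4\Delta+40,\qquad p=\exp(-m/\lambda^K).$$

**Theorem 3** *In a Gaussian game, each edge is bad with probability at most $p$.*

**Proof:** Sum the bound of Lemma 2 over the $\exp(O(\lambda^2))$ grid environments. Add the probability of an entry larger than $m$ in absolute value, which is at most $4\Delta m^{\Delta+1}\exp(-m^2/2)$. $\square$

## 4 NashSweep: Assignment Phase

A matching $M$ is *induced* if no edge of $G$ joins two different edges of $M$. We call the vertices of $N(M)$ *walls*. Suppose that the walls play pure actions and everyone else plays a sparse strategy. A *sweep* visits the edges of $M$ in any order. At each edge, it replaces the two strategies by a witness of positive margin for the current environment.

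**Lemma 4** *If all edges of $M$ are good, the sweep can be completed, and afterwards every player in $N[M]$ best responds.*

**Proof:** Walls never change their actions and all strategies stay sparse, so the required witnesses exist. A matched player is adjacent only to its partner and to walls. It therefore continues to best respond after its edge is visited. A wall best responds just after the last visit to an edge adjacent to it, and none of its neighbors changes strategy later. $\square$

If $M$ is a *maximal* induced matching, no two vertices outside $N[M]$ are adjacent. All neighbors of such a vertex are therefore walls. This gives the basic form of the assignment phase:

1. Choose a maximal induced matching $M$, using only the graph. Assign action 1 to all of $N[M]$.
2. Give each vertex outside $N[M]$ a pure best response.
3. Sweep $M$.

**Theorem 5** *Let $G$ be any graph of maximum degree at most $\Delta$, and let $m\ge m_0(\Delta)$. With probability at least $1-np$, NashSweep finds an exact Nash equilibrium of the Gaussian game on $G$ in time $n\,m^{O(\log m)}$. Players with distinct $O(\log n)$-bit identifiers can run it in $O(\log^*n)$ rounds. For fixed $\eta>0$ and large $n$, the failure probability is at most $1/n$ whenever $m\ge(\ln n)^{1+\eta}$.*

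**Proof:** By Theorem 3, all edges of $M$ are good with probability at least $1-np$. Lemma 4 and Step 2 then give an equilibrium. Each visit takes time $m^{O(\lambda)}$.

In $O(\log^*n)$ rounds, the edges can be given $O(1)$ colors so that edges within distance two have different colors (Linial 1992). Both the greedy choice of $M$ and the sweep can handle a whole color class at once.

Finally, if $m\ge(\ln n)^{1+\eta}$ and $n$ is large, then $m/\lambda^K\ge2\ln n$. $\square$

The cycles of $G$ play no role here, and no backtracking occurs. Each edge satisfies every player whom its choice affects.

## 5 A Constant Number of Actions

When $m$ is fixed, bad edges have positive density, and they can form clusters of size growing with $n$. Such a cluster can be solved by Fact 3. However, its solution need not be sparse, and a good edge promises nothing against strategies of large support. A direct union bound does not help. There are $\exp(\Theta(m\lambda))$ grid strategies, far more than $1/p$.

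We overcome this by enlisting a second neighbor of the endangered wall. A *fork* is a tuple $(v,w,w',e)$ in which $e$ is an edge and $w\in N(e)$, while $v$ and $w'$ are distinct vertices outside $N[e]$, each having $w$ as its only neighbor in $N[e]$. We call $w$ the *center*. The vertex $v$ will belong to a cluster, and the $m$ actions of $w'$ will provide $m$ independent attempts to cope with its strategy.

The fork is *good* if both of the following hold, and *bad* otherwise:

- the entries of $w$'s table have absolute value at most $m$;
- for every grid strategy $y$, sparse or not, there is an action $t$ such that $e$ is good after freezing $v$ at $y$ and $w'$ at $t$.

**Lemma 6** *A fork is bad with probability at most $2\sqrt p$. If it is good, then for every mixed strategy $y$ there is an action $t$ with the following property. When $v$ plays $y$ and $w'$ plays $t$, every environment of $e$ in $G-\{v,w'\}$ admits sparse strategies on $e$ under which all of $N[e]$ best responds.*

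**Proof:** Condition on the tables of $N[e]\setminus\{w\}$, which are unaffected by the freezing. Let $\phi$ be the conditional probability that $e$ is bad after freezing at $(y,t)$. The frozen table of $w$ is standard Gaussian for every $(y,t)$, so $\phi$ does not depend on $(y,t)$. By Theorem 3, $\mathbf E\phi\le p$, and hence $\Pr[\phi>\sqrt p]\le\sqrt p$.

For fixed $y$, different actions $t$ use disjoint entries of $w$'s table. So all $m$ actions fail with conditional probability $\phi^m$. The fork is therefore bad with probability at most
$$\sqrt p+(L+1)^mp^{m/2}+2m^{\Delta+1}\exp(-m^2/2)\le2\sqrt p.$$

Now let the fork be good and let $y$ be arbitrary. Round $y$ to a grid strategy $\hat y$, and take the action $t$ provided for $\hat y$. In the frozen game, every environment has a witness with margin $m^{-\Delta}/2$. In the original units, $w$ then has margin $\|\hat y\|m^{-\Delta}/2\ge m^{-\Delta-1/2}/2$. Replacing $\hat y$ by $y$ lowers this by at most $2m^2/L=2m^{-\Delta-2}$, so it stays positive. No other player in $N[e]$ is affected. $\square$

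We next make room for forks around the bad regions. Call $G$ *locally sparse* if every set of $k\le\ln n$ vertices spans at most $25k/24$ edges. Random regular graphs of fixed degree are locally sparse with probability $1-o(1)$. So is every graph whose girth is at least a suitable constant times $\ln\ln n$.[2]

Call a vertex *bad* if it is an endpoint of a bad edge or the center of a bad fork. We enlarge the set of bad vertices by a closure process, of a kind familiar from random graph coloring (Łuczak 1991):

1. Let $C$ be the set of bad vertices.
2. Look for a connected set $P$ of at most 12 vertices outside $C$ such that more than $|P|$ edges lie within $P$ or join $P$ to $C$. If there is one, add it to $C$ and repeat.

A connected set $P$ spans at least $|P|-1$ edges. So at termination:

> $(*)$ If a connected set of at most 12 vertices outside $C$ is adjacent to $C$, then it induces a tree and sends exactly one edge to $C$.

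**Lemma 7** *Let $G$ be locally sparse and $n$ large. With probability at least $1-2/n$, every component of $G[C]$ has fewer than $k_0=200\Delta^7\ln n/\ln(1/p)$ vertices.*

**Proof:** Suppose that some component $Y$ reaches size $k\ge k_0$, and consider the first moment at which this happens. We claim that the number $b$ of bad vertices in $Y$ is at least $k/26$. This is clear if no set has yet been added.

Otherwise $k\le12+12\Delta k_0\le\ln n$, since $m$ and $n$ are large. Suppose $Y$ contains $j$ added sets. Each such set $P$ brought at least $|P|+1$ new edges, so local sparsity gives $(k-b)+j\le25k/24$. Then $k\le b+12j\le13b+k/2$, which proves the claim.

A vertex is bad with probability $O(\sqrt p)$, and this event depends only on tables within distance three of it. Vertices at mutual distance at least seven are thus bad independently. A ball of radius six has at most $\Delta^7$ vertices, so $Y$ contains at least $k/(26\Delta^7)$ bad vertices that are this far apart.

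Use Fact 4 to count the choices of $Y$, and allow $2^k$ choices for these vertices. The probability that such a $Y$ exists is at most
$$n\sum_{k\ge k_0}(6\Delta)^k\,O(\sqrt p)^{k/(26\Delta^7)}\le n\sum_{k\ge k_0}p^{k/(100\Delta^7)}\le\frac2n.\qquad\square$$

We can now prove the main result.

**Theorem 8** *For every $\Delta\ge3$ there is an $m_0$ such that the following holds for each fixed $m\ge m_0$. Let $G$ be a locally sparse graph with all degrees between $3$ and $\Delta$. With probability $1-O(1/n)$ over the payoffs, a deterministic algorithm finds an exact Nash equilibrium of the Gaussian game on $G$ in time polynomial in $n$. In particular, on a random $\Delta$-regular graph it does so with probability $1-o(1)$.*

**Proof:** Test all edges and forks, which takes constant time each, and compute $C$.

We first build a fork centered at each $w\in N(C)$. By $(*)$, $w$ has exactly one neighbor $v$ in $C$, and hence at least two neighbors outside $C$. We can therefore grow a path
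$$u'-u-w-w'-z-z'$$
outside $C$. At each step, $(*)$ shows that the new end vertex has no neighbor in $C$ and only one on the path, so the path can be extended.

By $(*)$, each of these paths is induced. The paths of two different centers are disjoint and nonadjacent. Otherwise their union would be a connected set of at most 12 vertices sending two edges to $C$.

Let $e=uu'$. Neither $w'$ nor any vertex of $C$ lies in $N[e]$. For a vertex of $N[e]\setminus\{w\}$, apply $(*)$ to the path together with that vertex. It follows that the vertex is adjacent neither to $w'$ nor to $C$. So $(v,w,w',e)$ is a fork, and $v$ is the only vertex of $C$ adjacent to $N[e]$. The fork is good because $w\notin C$.

The edges $uu'$ and $zz'$ of all the paths form an induced matching. Extend it to a maximal induced matching $M$ of $G-C$. All edges of $M$ are good. Every center $w$ is a wall, being adjacent to its $u$, and every $w'$ is a wall, being adjacent to its $z$. Thus all of $N(C)$ consists of walls. By maximality, a vertex outside $C\cup N[M]$ has only walls as neighbors.

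Now assign strategies as follows.

1. Assign action 1 to $N(C)$. Using Fact 3, compute an equilibrium of each component of $G[C]$ against these actions.
2. For each fork, let $y$ be the strategy computed for $v$, and assign to $w'$ the action $t$ from Lemma 6. Assign action 1 to all other walls. This is consistent, since the vertices $w'$ are distinct and lie outside $N(C)$.
3. Give each vertex outside $C\cup N[M]$ a pure best response.
4. Temporarily assign action 1 to $C$ and to the matched vertices, and sweep $M$.
5. Restore the strategies computed for $C$. Then revisit the edge $e$ of each fork in turn, choosing its strategies by Lemma 6.

By Lemma 4, all of $N[M]$ best responds after Step 4. Once the strategies of $C$ are restored, everyone best responds except possibly the centers. Lemma 6 applies at each revisit, because walls are pure and every relevant strategy other than that of $v$ is sparse.

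A revisit affects only the players of $N[e]$. It leaves all of them best responding, including the center of its fork. So the final profile is a Nash equilibrium.

By Lemma 7, with probability $1-O(1/n)$ each component is solved, and its strategies rounded, in time $2^{O(mk_0)}=n^{O(\lambda^K)}$. The remaining steps also take polynomial time. $\square$

The proof also describes the equilibrium. Outside the clusters, the players who randomize come in isolated pairs. Thus a random game on a random regular graph has an exact equilibrium whose randomizing players form components of size $O(\log n)$.

## 6 Arbitrary Graphs with Few Actions

On graphs such as grids, there may be no room for forks. We can instead enlarge a cluster whenever its solution defeats a nearby edge, and solve it again.

Fix a maximal induced matching $M_0$. For $F\subseteq M_0$, let $M(F)$ consist of the edges $f\in M_0$ such that $N[f]$ is disjoint from $N[e]$ for every $e\in F$. Let $R(F)$ be the set of vertices outside $N[M(F)]$. Then $R(F)$ grows with $F$, contains $N[e]$ for each $e\in F$, and is adjacent only to walls of $M(F)$.

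Solve each component of $G[R(F)]$ by the deterministic procedure of Fact 3, with the walls playing action 1. Say that $e$ *fails against $F$* if $e\in M(F)$ and $e$ is bad after freezing $R(F)$ at this solution.

The algorithm starts with $F=\emptyset$ and adds failing edges to $F$ one at a time. When no edge fails, it sweeps $M(F)$ in the frozen game, with all walls playing action 1. By Lemma 4, the result is an equilibrium of the original game.

**Theorem 9** *Fix $\eta>0$. Let $G$ be any graph of maximum degree at most $\Delta$, with $n$ large, and let $(\ln\ln n)^{1+\eta}\le m\le(\ln n)^2$. With probability at least $1-2/n$, this algorithm finds an exact Nash equilibrium of the Gaussian game on $G$ in time $n^{(\log\log n)^{O(1)}}$.*

**Proof:** Whether a vertex lies in $R(F)$ depends only on the members of $F$ within distance four of it. Since $R(\emptyset)$ is an independent set, every vertex of a component of $G[R(F)]$ with two or more vertices is within distance five of $F$.

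Call two edges of $M_0$ *linked* if their distance is at most 11. The resulting graph on $M_0$ has maximum degree at most some constant $D\ge1$.

Whether $e$ fails against $F$ depends only on the members of $F$ within distance seven of $e$, and on those within distance five of a nonsingleton component adjacent to $N(e)$. By the first paragraph, all of these belong to the linked component of $e$ in $F\cup\{e\}$. Discarding other members of $F$ does not change the outcome.

It follows that if $e_1,\dots,e_j$ is at some time a linked component of $F$, listed in order of addition, then each $e_i$ fails against $F_{i-1}=\{e_1,\dots,e_{i-1}\}$. For a fixed sequence, this has probability at most $p^j$. Indeed, the first $i-1$ failures are determined by the tables of $R(F_{i-1})$. Given those tables, the game with $R(F_{i-1})$ frozen is Gaussian, so Theorem 3 applies to $e_i$.

Let $j_0=\lceil4\ln n/\ln(1/p)\rceil$. When a linked component first reaches size at least $j_0$, its size is at most $Dj_0$. The lower bound on $m$ ensures that $3D^2j_0\le p^{-1/2}$. Use Fact 4 and allow $j^j$ orderings. The probability that a component ever reaches size $j_0$ is then at most
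$$n\sum_{j=j_0}^{Dj_0}(3Djp)^j\le2np^{j_0/2}\le\frac2n.$$

Outside this event, every nonsingleton component that we solve has $O(\lambda^K\ln n/m)$ vertices. Solving it, and testing the adjacent edges, takes time $n^{O(\lambda^K)}$. There are at most $n$ iterations, and $\lambda=O(\log\log n)$. $\square$

These results are asymptotic, and the constant $m_0(\Delta)$ produced by the proofs is very large. Lemma 1 uses rotational invariance, so it does not cover uniform payoffs. In particular, we have not analyzed NashProp itself, or the two-action games on which it was tested. We also do not know whether a constant number of actions suffices on every graph of bounded degree.

## Footnotes

[1] With many actions, uniform play already gives a typical player small regret. For fixed $m$, however, this error does not vanish as $n$ grows.

[2] In the configuration model, the expected number of $k$-sets spanning at least $\ell=\lfloor25k/24\rfloor+1$ edges is at most $2^{O(k)}(k/n)^{\ell-k}$. The sum over $k\le\ln n$ is $o(1)$, and the model yields a simple graph with probability bounded away from zero. For the girth statement, a $k$-vertex graph of average degree at least $25/12$ has a cycle of length $O(\log k)$ (Alon et al. 2002).

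## References

N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 18:53–57, 2002.

I. Attias, Y. Dagan, C. Daskalakis, R. Yao, and M. Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884, revised 2026.

I. Bárány, S. Vempala, and A. Vetta. Nash equilibria in random games. *Random Structures and Algorithms*, 31:391–405, 2007.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures and Algorithms*, 2:343–365, 1991.

A. Collevecchio, G. Lugosi, A. Vetta, and R.-R. Zhang. Finding a Nash equilibrium of a random win-lose game in expected polynomial time. arXiv:2510.12846, 2025.

C. Daskalakis, A. Dimakis, and E. Mossel. Connectivity and equilibrium in random games. *Annals of Applied Probability*, 21:987–1016, 2011.

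C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39:195–259, 2009.

D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete and Computational Geometry*, 2:127–151, 1987.

S. Janson. New versions of Suen's correlation inequality. *Random Structures and Algorithms*, 13:467–483, 1998.

M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. In *Uncertainty in Artificial Intelligence*, pages 253–260, 2001.

N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21:193–201, 1992.

T. Łuczak. A note on the sharp concentration of the chromatic number of random graphs. *Combinatorica*, 11:295–297, 1991.

A. McLennan and J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. *Games and Economic Behavior*, 51:264–295, 2005.

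J. F. Nash. Non-cooperative games. *Annals of Mathematics*, 54:286–295, 1951.

L. Ortiz and M. Kearns. Nash propagation for loopy graphical games. In *Advances in Neural Information Processing Systems 15*, 2002.

A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM Journal on Computing*, 47:917–959, 2018.

D. Vickrey and D. Koller. Multi-agent algorithms for solving graphical games. In *National Conference on Artificial Intelligence (AAAI)*, 2002.

M. Yau. Approximating Nash equilibrium in random graphical games. arXiv:2112.03442, 2021.
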